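# Second order conditions and convergence of the SQP method for optimal control of the porous medium equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a tracking problem for the porous medium equation $\partial_t y-\operatorname{div}(\mu\nabla y^m)=Bu$ with no-flux boundary conditions, a $C^2$ target and a positive Tikhonov parameter. The controls are the box-constrained, time-dependent rates of finitely many nonnegative sources, located where the initial state is bounded away from zero. We allow any $m>1$, any dimension, Lipschitz domains, measurable symmetric uniformly elliptic $\mu$ and bounded nonnegative initial states. Nothing is assumed about the free boundary. We prove that the reduced objective has a Hölder continuous Hessian on $H^1$-bounded sets of admissible controls, and that one such set contains all local minimizers. This yields no-gap second order conditions in $L^2$. Under the sufficient condition, the sequential quadratic programming (SQP) method in the control variable converges locally with q-order greater than one, for initial controls in an $H^1$-bounded set. In contrast, the Lagrange–Newton form of the method fails for initial guesses arbitrarily close to the solution whenever the free boundary at the final time meets the interior of the initially dry region.

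**Keywords** Optimal control · Porous medium equation · Free boundary · Second order optimality conditions · Sequential quadratic programming

**Mathematics Subject Classification** 35K65 · 35R35 · 49K20 · 49M15 · 90C55

## 1 Overview

The local theory of SQP methods for parabolic optimal control is well developed for uniformly parabolic equations. Tröltzsch (1999) treated semilinear equations and Wachsmuth (2007) the Navier–Stokes system. For the quasilinear equation
$$\partial_t y-\operatorname{div}(\xi(y)\mu\nabla y)=Bu,$$
second order conditions are due to Bonifacius and Neitzel (2018); see also Casas and Chrysafinos (2018). Hoppe and Neitzel (2021), whose work is our starting point, proved superlinear convergence of the SQP method for this equation with purely time-dependent controls. More recently, Casas and Mateos (2025) obtained quadratic convergence in an abstract setting under the no-gap sufficient condition and strict complementarity. Their result presupposes a reduced objective with locally Lipschitz continuous Hessian.

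The cited results on quasilinear equations need a positive lower bound for $\xi$. This excludes the basic model of nonlinear diffusion, $\xi(y)=my^{m-1}$ with $m>1$, which describes gas filtration, groundwater flow and radiative heat waves (Vázquez 2007). Here a free boundary separates the *wet* region $\{y>0\}$ from the *dry* region $\{y=0\}$, and the usual approach breaks down. Even at a plane travelling front, the solution $\partial_ty$ of the linearized equation behaves like $\operatorname{dist}^{1/(m-1)-1}$. For $m\ge3$ it is not square integrable, so the standard formula for the Hessian of a tracking functional loses its meaning.

Nondegenerate fronts can be studied by transformation to a fixed domain (Daskalopoulos and Hamilton 1998; Koch 1999); see Liu et al. (2026) for recent regularity results. In general, however, fronts wait, collide and focus (Aronson and Graveleau 1993). The customary remedy in control theory is to pass to the limit in first order conditions of regularized problems (Barbu 1993). Second order results exist for a free boundary problem mapped to a fixed domain (Antil et al. 2014), for nonsmooth but uniformly elliptic quasilinear equations (Clason et al. 2021), and for a degeneracy at a prescribed location (Kenne et al. 2022). We know of no second order theory, and no convergence result for SQP in function space, for the porous medium equation.

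We provide both for nonnegative, purely time-dependent sources placed in the initially wet region. The precise setting is given in Sect. 2.

First, the reduced objective has a second order expansion with Hölder continuous Hessian on every $H^1$-bounded set of admissible controls (Theorem 5.4). This holds for all $m>1$, whatever singularities the free boundary develops. Gradient and Hessian are the limits of the classical ones for smooth, uniformly parabolic approximations.

Second, all local minimizers belong to $H^1$, and at a stationary point $L^2$-local quadratic growth is equivalent to positivity of the Hessian on the critical cone (Theorem 6.2).

Third, under this condition the SQP method in the control variable converges locally with q-order $1+\theta$ for some $\theta>0$ (Theorem 6.3). For the approximating problems the same estimate holds up to a vanishing consistency error, with a radius that does not shrink as the regularization is removed. The choice of variables matters: the Lagrange–Newton form analyzed by Hoppe and Neitzel (2021) cannot advance a front into a region where its initial guess stays dry (Proposition 8.1).

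The main idea is to compare every perturbation of the state with a shift in time. A suitable combination $\zeta$ of $\partial_ty$ and $y$ is positive and dominates all linearized states $z$. Differentiating the adjoint equation in time turns the singular Hessian into a pairing of $\partial_tp$ with the entropy production of $z^2/\zeta$. The entropy production is bounded in $L^1$. A new regularity result shows that $\partial_tp$ is bounded for positive times and coincides with the target at the free boundary.

Positivity of $\zeta$ is a variant of the estimate of Bénilan and Crandall (1981). The identity for $z^2/\zeta$ is an instance of the general relative entropy principle (Michel et al. 2005). Once the Hessian is available, the optimization arguments follow ideas of Bonnans (1994) and Casas and Tröltzsch (2012). We do not claim a quadratic rate, and we do not treat sinks or distributed controls.

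Sections 2 and 3 introduce the problem and the method. Section 4 collects estimates that do not depend on the parabolicity constant, and Sect. 5 derives the smoothness of the reduced objective from them. Section 6 contains the optimality conditions and the convergence theorem. The proof of the adjoint estimate is postponed to Sect. 7. Section 8 discusses two examples.

**Notation** We write $I=(0,T)$ and $Q=I\times\Omega$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $U=L^2(I,\mathbb R^l)$, and $\|\cdot\|$ also denotes the operator norm on $U$. Points of $\overline Q$ are written $X=(t,x)$. The letter $C$ denotes a generic positive constant.

## 2 Model problem and assumptions

### 2.1 The model problem

Let $A=-\operatorname{div}(\mu\nabla\,\cdot)$ with homogeneous Neumann conditions, that is, $\langle Aw,\varphi\rangle=\int_\Omega\mu\nabla w\cdot\nabla\varphi$ for $w,\varphi\in H^1(\Omega)$. We consider
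$$
\left\{\begin{aligned}
&\min\ j(u):=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|^2\quad\text{over }u\in U_{ad},\\
&\text{where}\quad\partial_ty+A(y^m)=Bu:=\sum_{i=1}^lu_i(t)b_i(x),\qquad y(0)=y_0 .
\end{aligned}\right.\tag{OCP}
$$
A weak solution is a function $0\le y\in L^\infty(Q)$ with $y^m\in L^2(I,H^1(\Omega))$ and $\partial_ty\in L^2(I,H^1(\Omega)^*)$ that satisfies the equation and the initial condition.

### 2.2 Assumptions

The following assumptions hold throughout.

**Assumption 2.1** The domain $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and locally the epigraph of a Lipschitz function. The matrix $\mu\colon\Omega\to\mathbb R^{d\times d}$ is measurable and symmetric, with eigenvalues in $[\mu_\bullet,\mu^\bullet]\subset(0,\infty)$. We have $m>1$ and put $n:=m-1$.

**Assumption 2.2** We have $0\le y_0\in L^\infty(\Omega)$, $y_d\in C^2_b(\mathbb R^{1+d})$ and $\gamma>0$.

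**Assumption 2.3** The functions $0\le b_i\in L^\infty(\Omega)$ vanish outside a closed set $S\subset\overline\Omega$. For some $\delta_0\in(0,1]$ we have $y_0\ge\delta_0$ a.e. on $S_3$, where
$$S_i:=\{x\in\Omega:\operatorname{dist}(x,S)<i\delta_0\}.$$
The admissible set is $U_{ad}=\{u\in U:u_a\le u\le u_b\}$, with constant vectors satisfying $0\le u_a<u_b$ componentwise.

By the *bounds of the data* we mean $d,l,m,T,\mu_\bullet,\mu^\bullet,\delta_0,u_b$, the diameter and Lipschitz character of $\Omega$, and upper bounds for $\|y_0\|_\infty$, $\|b_i\|_\infty$ and $\|y_d\|_{C^2}$. We also set
$$U_R:=\{u\in U_{ad}\cap H^1(I,\mathbb R^l):\|u'\|\le R\},\qquad U_\infty:=\bigcup_{R>0}U_R .$$
Each $U_R$ is convex and compact in $U$, and $U_\infty$ is dense in $U_{ad}$.

## 3 Optimality conditions and SQP method

### 3.1 Regular data

**Definition 3.1** The data are *regular* if $\partial\Omega$, $\mu$, $y_d$ and $y_0$ are smooth, $b_i\in C_c^\infty(\Omega)$, and $y_0$ is positive on $\overline\Omega$ and constant near $\partial\Omega$. A *regularizing sequence* for (OCP) is a sequence of regular data, indexed by $\nu$, with common bounds, such that $\Omega^\nu$ increases to $\Omega$ and $\mu^\nu,y_0^\nu,y_d^\nu,b_i^\nu$ converge a.e. to $\mu,y_0,y_d,b_i$.

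Such sequences exist. Exhaust $\Omega$ by smooth domains of uniform Lipschitz character (Verchota 1984), mollify the data and add $1/\nu$ to $y_0$. Then modify $y_0$ and $b_i$ in a thin boundary layer and halve $\delta_0$. We fix a regularizing sequence and denote its reduced objectives by $j^\nu$.

For regular data the comparison principle gives $y\ge\min y_0>0$, so the classical theory applies (Ladyženskaja et al. 1968). By the implicit function theorem, $u\mapsto y$ is smooth near $U_{ad}$ from $L^r(I,\mathbb R^l)$ to $W^{2,1}_r(Q)$ for $d+2<r<\infty$. Put
$$\xi:=my^n,\qquad\xi':=n\xi/y,\qquad \mathcal Lz:=\partial_tz+A(\xi z),\qquad\mathcal L^*p:=-\partial_tp+\xi Ap .$$
The adjoint state $p$, and the derivatives $z_v$ of $y$ and $\pi_v$ of $p$ in direction $v$, solve
$$\mathcal L^*p=y-y_d,\qquad\mathcal Lz_v=Bv,\qquad\mathcal L^*\pi_v=Hz_v,\qquad H:=1-\xi'Ap,\tag{3.1}$$
with Neumann conditions and $p(T)=\pi_v(T)=0$, $z_v(0)=0$. With $g(u):=B^*p$ and $K(u)v:=B^*\pi_v$ we have
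$$\nabla j(u)=\gamma u+g(u),\qquad j''(u)v^2=\gamma\|v\|^2+(K(u)v,v),\tag{3.2}$$
and $(K(u)v,w)=\int_QHz_vz_w$.

For general data and $u\in U_\infty$, Theorem 5.4 will show that $g^\nu(u)$ and $K^\nu(u)$ converge and that their limits $g(u)$, $K(u)$ give the Taylor expansion of $j$. We then use the notation (3.2) for general data as well.

### 3.2 First and second order conditions

We call $\bar u\in U_\infty$ *stationary* if $\bar d:=\nabla j(\bar u)$ satisfies
$$(\bar d,u-\bar u)\ge0\qquad\text{for all }u\in U_{ad}.\tag{FON}$$
The critical cone $C(\bar u)$ consists of all $v\in U$ such that, componentwise and a.e., $v\ge0$ where $\bar u=u_a$, $v\le0$ where $\bar u=u_b$, and $v=0$ where $\bar d\neq0$. The second order sufficient condition is
$$j''(\bar u)v^2>0\qquad\text{for all }v\in C(\bar u)\setminus\{0\}.\tag{SSC}$$

### 3.3 The SQP method

Like Casas and Mateos (2025), we iterate on the control only. Given $\Delta>0$ and $u_k\in U_\infty$, let $u_{k+1}$ be any global solution of
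$$\min\ (\nabla j(u_k),u-u_k)+\tfrac12j''(u_k)(u-u_k)^2\quad\text{over }u\in U_{ad},\ \|u-u_k\|\le\Delta .\tag{QP}$$
A solution exists because $K(u_k)$ turns out to be compact. The ball is centered at the current iterate, so (QP) involves neither the unknown solution nor its active set.

## 4 Auxiliary results

In Sects. 4, 5.1, 5.2 and 7 the data are regular unless stated otherwise. Exponents depend only on the bounds of the data. From Sect. 4.2 on, constants may also depend on $R$. No constant depends on $\min y_0$ or on derivatives of $\mu$, $y_0$ and $b_i$.

Near $\partial\Omega$ we flatten the boundary by a volume-preserving bi-Lipschitz shear and reflect evenly. This turns weak solutions with Neumann conditions into interior weak solutions of equations of the same form with measurable coefficients. Interior estimates therefore hold up to $\partial\Omega$, and we use this without further comment.

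### 4.1 Properties of the state

We use two known results.

**(H)** A bounded nonnegative weak solution of $\partial_tY-\operatorname{div}(\mu\nabla Y^m)=f$ in $(-1,0]\times B_1$ with bounded $f$ is Hölder continuous on $[-\frac14,0]\times B_{1/2}$. Exponent and norm depend only on $d,m,\mu_\bullet,\mu^\bullet,\|Y\|_\infty,\|f\|_\infty$ (DiBenedetto and Friedman 1985; Porzio and Vespri 1993).

**(G)** The kernel of $e^{-tA}$ is nonnegative, has unit mass, and is at most $Ct^{-d/2}e^{-|x-x'|^2/(Ct)}$ for $t\le1$ (Davies 1989, Sect. 3.2).

By (G), the resolvent $P_\tau:=(1+\tau A)^{-1}=\int_0^\infty e^{-t}e^{-t\tau A}\,dt$ satisfies
$$\tau\|AP_\tau w\|_\infty=\|w-P_\tau w\|_\infty\le C\tau^{\beta/2}[w]_{C^{0,\beta}(\overline\Omega)},\qquad\tau>0,\ 0<\beta\le1.\tag{4.1}$$

We continue each control admissibly to $(0,2T)$ and write $f:=Bu\ge0$.

**Lemma 4.1** *There is $\beta>0$ such that for all $u\in U_{ad}$ and $\delta\in(0,1)$,*
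$$y\le C,\qquad y\ge C^{-1}\ \text{ on }[0,2T]\times S_2,\tag{4.2}$$
$$|y(X)-y(X')|\le C\delta^{-1}|X-X'|^\beta\quad\text{for }X,X'\in[\delta,2T]\times\overline\Omega.\tag{4.3}$$

*Proof* Comparison gives $y\le\|y_0\|_\infty+t\|f\|_\infty$. Estimate (4.3) follows from (H) after scaling time by $\delta$ and space by $\sqrt\delta$.

For the lower bound take a Lipschitz cutoff $\chi$ with $\chi=1$ on $S_2$ and $\chi=0$ outside $S_3$. By (4.1) we can fix $\tau$ such that $w=P_\tau\chi$ satisfies $|w-\chi|\le\frac14$. The function $e=(w-\frac12)_+^{1/n}\le1$ vanishes outside $S_3$ and is at least $4^{-1/n}$ on $S_2$. Since $e^m$ is a convex function of $w$, we have $A(e^m)\le\frac mn\,e\,Aw\le Ce$ weakly. Hence $\delta_0\exp(-Ct)\,e$ is a subsolution that starts below $y_0$. □

**Corollary 4.2** *For general data and $u\in U_{ad}$ the state equation has a unique weak solution $y$. If $u^\nu\rightharpoonup u$ in $U_{ad}$, the regularized states converge to $y$ boundedly and locally uniformly in $(0,T]\times\Omega$. In particular $j(u)\le\liminf j^\nu(u^\nu)$, and $j^\nu(u^\nu)\to j(u)$ if $u^\nu\to u$ strongly.*

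*Proof* Testing the difference of two equations with $\int_t^T(y_1^m-y_2^m)$ gives $\int_Q(y_1-y_2)(y_1^m-y_2^m)\le0$, which proves uniqueness. Testing the regularized equation with $(y^\nu)^m$ bounds $\nabla(y^\nu)^m$ in $L^2(I\times\Omega^\nu)$. With Lemma 4.1 and the Arzelà–Ascoli theorem we can pass to the limit in the weak formulation. □

### 4.2 A comparison function for the linearized equation

From now on $u\in U_R$ is smooth and constant near $T$, and we continue it by this constant. Directions $v$ belong to $C_c^\infty(I,\mathbb R^l)$ and are continued by zero. These classes are dense in $U_R$ and $L^r$, respectively, with respect to the $L^r$-norm for $r<\infty$. All compatibility conditions hold at $t=0$, so $y$ and $z_v$ are smooth on $[0,2T]\times\overline\Omega$.

By (4.2) there is $C_1$ with
$$|Bv|\le C_1|v(t)|\,y.\tag{4.4}$$
Define
$$M:=nC_1\sqrt T R,\qquad\lambda(t):=t^{5/4}e^{Mt},\qquad\kappa:=\lambda'/n,\qquad\zeta:=\lambda\,\partial_ty+\kappa y,\qquad\sigma:=\mathcal L\zeta .$$
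The weights $\lambda$ and $\kappa$ are the same for all $u\in U_R$.

**Lemma 4.3** *On $(0,2T]\times\overline\Omega$, and for every $\delta>0$,*
$$n\,\partial_ty\ge-(t^{-1}+M)\,y,\qquad\zeta\ge\frac{\lambda y}{4nt}\ge\frac{t^{1/4}y}{4n},\tag{4.5}$$
$$\sigma\ge-C|u'|\zeta,\qquad|\sigma|\le C(t^{-3/4}+t|u'|),\tag{4.6}$$
$$\int_0^t\zeta\,dt'\le Ct^{5/4},\qquad\int_0^T\zeta\,\mathbf 1_{\{y<\delta\}}\,dt\le C\delta.\tag{4.7}$$

*Proof* The state equation gives $\mathcal L\partial_ty=\partial_tf$ and $\mathcal Ly=-n\partial_ty+mf$. Hence, for any function $\lambda_0(t)$,
$$\mathcal L\Big(\lambda_0\partial_ty+\frac{\lambda_0'}ny\Big)=\lambda_0\partial_tf+\frac{\lambda_0''}ny+\frac mn\lambda_0'f .\tag{4.8}$$
Let $\lambda_0''=nC_1|u'|\lambda_0$ with $\lambda_0(0)=0$ and $\lambda_0'(0)=1$. By (4.4) the right hand side of (4.8) is nonnegative, so the maximum principle yields $n\lambda_0\partial_ty+\lambda_0'y\ge0$. Since $\lambda_0$ is increasing, $\lambda_0'\le1+M\lambda_0$. Together with $\lambda_0\ge t$ this gives the first inequality in (4.5). The others follow from $n\kappa=\lambda(\frac5{4t}+M)$.

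Formula (4.8) with $\lambda$ in place of $\lambda_0$ gives (4.6), because $\lambda',\lambda''\ge0$. For (4.7) integrate $\lambda\partial_ty$ and $\lambda\partial_t\min\{y,\delta\}$ by parts. □

For $h\in C_c^\infty(Q)$ let $z^h$ solve $\mathcal Lz^h=h$ with $z^h(0)=0$, and put
$$E_h:=(z^h)^2/\zeta,\qquad|h|_y:=\|h/\sqrt y\|_{L^2(Q)} .$$
Note that $|Bv|_y\le C\|v\|$. We call $F\in C(\overline Q)$ a *test function* if it is $C^{1,2}$ on $I\times\overline\Omega$, satisfies the Neumann condition, and $\mathcal L^*F$ is bounded.

**Lemma 4.4** *We have*
$$|z_v|\le C\zeta\int_0^t(t')^{-1/4}|v(t')|\,dt'\le C\|v\|\,\zeta ,\tag{4.9}$$
*and for every test function $F$,*
$$\int_QE_h\le C|h|_y^2,\qquad\Big|\int_Q(\mathcal L^*F)\,E_h\Big|\le C\|F\|_\infty|h|_y^2 .\tag{4.10}$$

*Proof* Let $w'=C|u'|w+Ct^{-1/4}|v|$ with $w(0)=0$. For $C$ large, (4.4)–(4.6) give $\mathcal L(w\zeta)=w'\zeta+w\sigma\ge|Bv|$. Thus $|z_v|\le w\zeta$, and Gronwall's lemma proves (4.9).

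Put $\varphi=z^h/\zeta$, which vanishes near $t=0$. The equation $\mathcal L(\zeta\varphi)=h$ reads
$$\zeta\partial_t\varphi+\xi\zeta A\varphi-2\mu\nabla(\xi\zeta)\cdot\nabla\varphi+\sigma\varphi=h .$$
The same expansion for $E_h=\zeta\varphi^2$ therefore gives
$$\mathcal LE_h=2\varphi h-\sigma\varphi^2-D,\qquad D:=2\xi\zeta\,\mu\nabla\varphi\cdot\nabla\varphi\ge0 .$$
By Lemma 4.3 we have $2|\varphi h|\le t^{-1/4}E_h+Ch^2/y$ and $\sigma_-\varphi^2\le C|u'|E_h$. The function $\xi E_h$ satisfies the Neumann condition, so integration over $\Omega$ yields
$$\frac d{dt}\int_\Omega E_h+\int_\Omega(D+\sigma_+\varphi^2)\le(t^{-1/4}+C|u'|)\int_\Omega E_h+C\int_\Omega\frac{h^2}y .$$
Gronwall's lemma gives
$$\sup_{t\in I}\int_\Omega E_h(t)+\|\mathcal LE_h\|_{L^1(Q)}\le C|h|_y^2 .$$
Now (4.10) follows from $\int_Q(\mathcal L^*F)E_h=\int_QF\,\mathcal LE_h-\int_\Omega F(T)E_h(T)$. □

### 4.3 Regularity of the adjoint state

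We also need linear functionals of the state. For $\alpha\in\{0,1\}$ and smooth $\psi$ consider $u\mapsto\int_Q(\frac\alpha2y^2-\psi y)$. Its second derivative is $\int_QHz_vz_w$, where now
$$\mathcal L^*p=\alpha y-\psi,\qquad p(T)=0,\qquad H=\alpha-\xi'Ap .$$
Unless stated otherwise, $(\alpha,\psi)=(1,y_d)$, which is the case (3.1).

Put $q:=\partial_tp=\xi Ap-\alpha y+\psi$. By classical theory, $q\in C(\overline Q)\cap L^2(I,H^1(\Omega))$, and for $t<T$ it is smooth and satisfies the Neumann condition. Differentiation of the adjoint equation in time and the definition of $H$ give
$$\mathcal L^*q=H\,\partial_ty-\partial_t\psi,\qquad yH=n(\psi-q)+\alpha(1-n)y .\tag{4.11}$$

**Lemma 4.5** *For all $(\alpha,\psi)$,*
$$|q|\le Ct^{-1}(\alpha+\|\psi\|_\infty+\|\partial_t\psi\|_\infty).\tag{4.12}$$
*For $(\alpha,\psi)=(1,y_d)$ and $s:=\min\{1,n/4\}$,*
$$|q-y_d|\le Ct^{-1}y^{s/2}.\tag{4.13}$$

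The proof is given in Sect. 7. It uses only (4.1), (4.2), (4.5) and (4.11).

### 4.4 Estimates in the wet region

Let $Z_r=(-r^2,r^2)\times B_r$. The next lemma is a perturbation argument in the manner of Campanato (1966).

**Lemma 4.6** *Let $Y$ be a weak solution of $\partial_tY-\operatorname{div}(\mu\nabla Y^m)=f$ in $Z_1$ with $\Lambda^{-1}\le Y\le\Lambda$ and $|f|\le\Lambda$. Let $w$ be a bounded weak solution of*
$$\pm\partial_tw-\operatorname{div}\big(\mu\nabla(mY^nw)\big)=h+\operatorname{div}V\quad\text{in }Z_1,$$
*where $\|h\|_{L^2_tL^\infty_x}\le k$ and $|V|\le k(1+|\nabla Y|)$. Then*
$$\|w\|_{C^{0,\beta}(Z_{1/4})}\le C(k+\|w\|_{L^1(Z_1)}),$$
*with $C$ and $\beta>0$ depending only on $d,m,\mu_\bullet,\mu^\bullet,\Lambda$.*

*Proof* Let $\beta_0\in(0,1)$ be a De Giorgi–Nash exponent for the uniformly elliptic matrix $mY^n\mu$. Hölder continuity of $Y$ and Caccioppoli's inequality give $\int_{Z_r(X)}|\nabla Y|^2\le Cr^{d+2\beta_0}$ whenever $Z_r(X)\subset Z_{3/4}$. Write the equation as
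$$\pm\partial_tw-\operatorname{div}(mY^n\mu\nabla w)=h+\operatorname{div}\big(V+mnY^{n-1}w\,\mu\nabla Y\big).$$
Let $w_r$ solve it with zero right hand side in $Z_r(X)$, with the values of $w$ on the parabolic boundary for the relevant time direction. The energy estimate and Poincaré's inequality give
$$\Big(\frac1{|Z_r|}\int_{Z_r(X)}|w-w_r|^2\Big)^{1/2}\le Cr^{\beta_0}\Big(k+\sup_{Z_r(X)}|w|\Big).$$
Let $O(r)$ be the root mean square oscillation of $w$ on $Z_r(X)$. The De Giorgi–Nash estimate for $w_r$ implies, for $0<\epsilon<1$,
$$O(\epsilon r)\le C\epsilon^{\beta_0}O(r)+C_\epsilon r^{\beta_0}\Big(k+\sup_{Z_r(X)}|w|\Big).$$
Iteration and Campanato's characterization of Hölder spaces yield
$$\operatorname*{osc}_{Z_{\epsilon r}(X)}w\le C\epsilon^{\beta_0/2}\Big(k+\sup_{Z_r(X)}|w|\Big).\tag{4.14}$$
Thus $|w(X)|$ is bounded by $C(\epsilon r)^{-d-2}\|w\|_{L^1}$ plus the right hand side of (4.14).

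Let $r(X)$ be a quarter of the parabolic distance from $X$ to $\partial Z_{3/4}$. Take $r=r(X)$, multiply by $r(X)^{d+2}$ and take the supremum over $X$. For small $\epsilon$ the supremum on the right is absorbed. Hence $\sup_{Z_{1/2}}|w|\le C(k+\|w\|_{L^1})$, and (4.14) completes the proof. □

For $0<\delta\le\frac12$ put
$$W_\delta:=\{(t,x)\in\overline Q:t\ge\delta,\ y(t,x)\ge\delta\},\qquad\Pi:=\lambda q .$$
By (4.13),
$$|\Pi-\lambda y_d|\le C\delta^{s/4}\quad\text{on }\overline Q\setminus W_\delta.\tag{4.15}$$

**Lemma 4.7** *There are $N\ge1$ and $\beta\in(0,1)$ such that the following holds.*

1. *Let $w$ be $\zeta$, $q$, or $z_v$ with $\|v\|\le1$. If $X_0\in W_\delta$, $X\in\overline Q$ and $|X-X_0|\le\delta^N$, then $|w(X)-w(X_0)|\le C\delta^{-N}|X-X_0|^\beta$.*
2. *$\|\Pi\|_{C^{0,\beta}(\overline Q)}\le C$.*
3. *$\zeta\le Ct^{1/4}$ on $I\times S_1$.*

*Proof* 1. Let $a=y(X_0)$ and $r=\delta^{N_0}$. For $N_0$ large, the cylinder $\{|t-t_0|<r^2a^{-n},\ |x-x_0|<r\}$ lies in $\{\delta/2<t<2T\}$, and by (4.3) we have $a/2\le y\le2a$ on it. We may also assume $r^2a^{-m}\le1$. After scaling the cylinder to $Z_1$, the function $Y=y/a$ satisfies the hypotheses of Lemma 4.6 with a fixed $\Lambda$.

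For $\zeta$ and $z_v$ apply that lemma with $V=0$, using (4.6), (4.7) and (4.9). For $q$ consider $\rho:=Ap$. Since $\partial_t\rho=Aq$ and $\rho(T)=0$, its extension by zero to $t>T$ is a weak solution of
$$-\partial_t\rho+A(\xi\rho)=\mathbf 1_{\{t<T\}}A(y-y_d).$$
Moreover $|\rho|\le C/(t\xi)$ by (4.12). So Lemma 4.6 applies with $h=0$ and $k=Ca^{-n}$, and we recover $q=\xi\rho-y+y_d$. All factors produced by the scaling are bounded by fixed powers of $\delta^{-1}$.

2. For nearby points $X,X'$ define $\delta$ by $\delta^{N+1}=|X-X'|^\beta$. If one of them lies in $W_\delta$, part 1 and (4.12) give $|\Pi(X)-\Pi(X')|\le C\delta$. Otherwise (4.15) gives the bound $C\delta^{s/4}$. Since $\Pi$ is bounded by (4.12), the claim follows after decreasing $\beta$.

3. Let $(t_0,x_0)\in I\times S_1$ and let $r$ be a small fixed multiple of $\sqrt{t_0}$. By (4.2), Lemma 4.6 applies to $\zeta$ on the rescaled cylinder $Z_r(t_0,x_0)$. By (4.7) the rescaled $L^1$-norm is at most $Cr^{-2}t_0^{5/4}$. By (4.6) we may take $k=Cr^2(t_0^{-3/4}+t_0R/r)$. Both quantities are at most $Ct_0^{1/4}$. □

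## 5 Derivatives of the reduced objective

### 5.1 Bounds for gradient and Hessian

The following identity removes the singular coefficient $H$ from the Hessian.

**Proposition 5.1** *For any $(\alpha,\psi)$ put $\Pi=\lambda q$ and $\Gamma:=\lambda\partial_t\psi+\kappa(n\psi+\alpha(1-n)y)$. Then*
$$\int_QH(z^h)^2=\int_Q(\mathcal L^*\Pi+\Gamma)\,E_h ,\tag{5.1}$$
*and for all $h_1,h_2\in C_c^\infty(Q)$,*
$$\Big|\int_QHz^{h_1}z^{h_2}\Big|\le C(\alpha+\|\psi\|_\infty+\|\partial_t\psi\|_\infty)\,|h_1|_y|h_2|_y .\tag{5.2}$$

*Proof* By (4.11) and $\lambda'=n\kappa$,
$$H\zeta=\lambda(\mathcal L^*q+\partial_t\psi)+\kappa\big(n\psi-nq+\alpha(1-n)y\big)=\mathcal L^*(\lambda q)+\Gamma .$$
Multiplication by $E_h$ gives (5.1). Since $\Pi$ is a test function, (4.10) and (4.12) give (5.2) for $h_1=h_2$. Polarization gives the general case. □

**Proposition 5.2** *We have*
$$\|g(u)\|_{H^1}\le C_0,\qquad\|\sqrt y\,\pi_v\|_{L^2(Q)}+\|K(u)v\|_{H^1}\le C\|v\|,$$
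*where $C_0$ does not depend on $R$.*

*Proof* We first show that the solution of $\mathcal L^*w=h$, $w(T)=0$, satisfies
$$\|B^*w\|_{H^1}\le C\big(\|w\|_{L^2(I\times S_1)}+\|h\|_{L^2(I\times S_1)}\big)\tag{5.3}$$
with $C$ independent of $R$. Let $k$ be the sum in brackets and $\chi=(1-\operatorname{dist}(\cdot,S)/\delta_0)_+$. Put $a_1=\|\chi^2\partial_tw\|_{L^2(Q)}$ and $a_2=\|\chi\nabla w\|_{L^2(Q)}$. On $I\times S_1$ both $\xi$ and $1/\xi$ are bounded.

Test $-\xi^{-1}\partial_tw+Aw=\xi^{-1}h$ with $-\chi^4\partial_tw$. The resulting term at $t=0$ is nonnegative, and we obtain $a_1\le C(a_2+k)$. Testing with $\chi^2w$ gives $a_2^2\le C(a_1+a_2+k)k$. Hence $a_1\le Ck$, which proves (5.3).

The maximum principle gives $|p|\le T\|y-y_d\|_\infty$, so (5.3) bounds $g(u)$.

Next, $\int_Q\pi_vh=\int_QHz_vz^h$ for all $h\in C_c^\infty(Q)$. By (5.2) and duality, $\|\sqrt y\,\pi_v\|_{L^2(Q)}\le C\|v\|$. On $I\times S_1$ we have $|H|\le C/t$ by (4.11) and (4.12). With (4.9) and Lemma 4.7 (3) it follows that
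$$|Hz_v|\le Ct^{-3/4}\int_0^t(t')^{-1/4}|v(t')|\,dt'=C\int_0^1r^{-1/4}|v(rt)|\,dr\quad\text{on }I\times S_1.$$
By Minkowski's inequality the last integral has $L^2(I)$-norm at most $4\|v\|$. Now apply (5.3) to $\pi_v$. □

### 5.2 Hölder continuity of the Hessian

**Proposition 5.3** *There is $\theta\in(0,1]$ such that $\|K(u)-K(\tilde u)\|\le C\|u-\tilde u\|^\theta$ for $u,\tilde u\in U_R$.*

*Proof* By density we may take $u,\tilde u,v$ as in Sect. 4.2, with $\|v\|=1$. By Proposition 5.2 we may assume that $\epsilon:=\|u-\tilde u\|$ is small. Write $z=z_v$ and $E=z^2/\zeta$. A tilde marks quantities belonging to $\tilde u$, and $y_\vartheta$ is the state of $u+\vartheta(\tilde u-u)\in U_R$ for $0\le\vartheta\le1$.

*Step 1: weak estimates.* Let $\chi\in C_c^\infty(Q)$. We claim that
$$\Big|\int_Q\chi(y_\vartheta-y)\Big|+\Big|\int_Q\chi(\tilde\zeta-\zeta)\Big|+\Big|\int_Q\chi(\tilde z-z)\Big|\le C\epsilon\|\chi\|_{C^1}.\tag{5.4}$$
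Integration of (4.9) along the segment, together with (4.7), gives $\|y_\vartheta-y\|_{L^1(Q)}\le C\epsilon$. This bounds the first term and, after an integration by parts in time, the second. The third is an increment of the first derivative of $u\mapsto\int_Q\chi y$. It is bounded by (5.2) with $(\alpha,\psi)=(0,\chi)$.

Similarly, integrate the bound for $\sqrt y\,\pi$ from Proposition 5.2 along the segment. If all $y_\vartheta\ge\delta/2$ on $\operatorname{supp}\chi$, this gives
$$\Big|\int_Q\chi(\tilde q-q)\Big|=\Big|\int_Q\partial_t\chi\,(\tilde p-p)\Big|\le C\delta^{-1/2}\epsilon\|\chi\|_{C^1}.\tag{5.5}$$

*Step 2: pointwise estimates in the wet region.* Take $N$ and a common $\beta$ from Lemmas 4.1 and 4.7, and set
$$r:=\epsilon^{1/(d+3)},\qquad\delta:=r^{\beta/(N+2)} .$$
Then $\delta^{-N}r^\beta=\delta^2$, and $r\le\delta^{N+2}\le(\delta/2)^N$ for small $\epsilon$. For $X_0\in\overline Q$ choose $\chi\ge0$ with integral one, supported in $Q\cap B_r(X_0)$, such that $\|\chi\|_{C^1}\le Cr^{-d-2}$. Thus $\epsilon\|\chi\|_{C^1}\le Cr$.

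Comparing point values with $\chi$-averages, we obtain from (4.3) and (5.4) that
$$|y_\vartheta-y|\le C\delta^2\qquad\text{for }t\ge\delta/2.\tag{5.6}$$
If $X_0\in W_\delta$, it follows that all $y_\vartheta\ge\delta/2$ on $\overline Q\cap B_r(X_0)$. Hence (5.5) applies, and Lemma 4.7 (1) applies to both controls with $\delta/2$ in place of $\delta$. Therefore
$$|z-\tilde z|+|\zeta-\tilde\zeta|+|q-\tilde q|\le C\delta^2\qquad\text{on }W_\delta.\tag{5.7}$$

*Step 3: global estimates.* Outside $W_\delta$ either $t<\delta$, or both $y$ and $\tilde y$ are below $2\delta$. By (4.7) the integrals of $\zeta$ and $\tilde\zeta$ over this set are at most $C\delta$. By (4.9) the same holds for $E$ and $\tilde E$.

On $W_\delta$ we use (5.7) and the fact that $(z,\zeta)\mapsto z^2/\zeta$ is Lipschitz on the cone $\{|z|\le C\zeta\}$. Together with (5.6) and (4.15), and since $s\le\min\{1,n\}$, we find
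$$\|\Pi-\tilde\Pi\|_\infty+\|E-\tilde E\|_{L^1}+\|\xi E-\tilde\xi\tilde E\|_{L^1}+\|\Gamma E-\tilde\Gamma\tilde E\|_{L^1}\le C\delta^{s/4}.\tag{5.8}$$

*Step 4: conclusion.* Extend $\Pi$ constantly in time beyond $[0,T]$, mollify it in time at scale $\tau\in(0,1)$, and apply $P_\tau$. By Lemma 4.7 (2) and (4.1), this yields a test function $F$ with
$$\|F-\Pi\|_\infty\le C\tau^{\beta/2},\qquad\|\partial_tF\|_\infty+\|AF\|_\infty\le C/\tau .$$
By (5.1),
$$
\begin{aligned}
((K(u)-K(\tilde u))v,v)={}&\int_Q\mathcal L^*(\Pi-F)\,E-\int_Q\tilde{\mathcal L}^*(\tilde\Pi-F)\,\tilde E\\
&+\int_Q\Big(-\partial_tF\,(E-\tilde E)+AF\,(\xi E-\tilde\xi\tilde E)+\Gamma E-\tilde\Gamma\tilde E\Big).
\end{aligned}
$$
By (4.10) and (5.8), the right hand side is bounded in modulus by $C(\tau^{\beta/2}+\tau^{-1}\delta^{s/4})$. For $\tau=\delta^{s/8}$ this is at most $C\epsilon^\theta$ with some $\theta>0$. The claim follows because $K(u)-K(\tilde u)$ is self-adjoint. □

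### 5.3 Passage to the degenerate problem

**Theorem 5.4** *Let Assumptions 2.1–2.3 hold. For every $u\in U_\infty$ the limits $g(u)=\lim g^\nu(u)$ and $K(u)=\lim K^\nu(u)$ exist in $U$ and in the operator norm, respectively. They do not depend on the regularizing sequence, and $K(u)$ is self-adjoint and compact. For $u,\tilde u\in U_R$, $w=\tilde u-u$ and $v\in U$,*
$$\|g(u)\|_{H^1}\le C_0,\qquad\|K(u)v\|_{H^1}\le C_R\|v\|,\tag{5.9}$$
$$\|K(\tilde u)-K(u)\|\le C_R\|w\|^\theta,\qquad\|g(\tilde u)-g(u)-K(u)w\|\le C_R\|w\|^{1+\theta},\tag{5.10}$$
$$\big|j(\tilde u)-j(u)-(\nabla j(u),w)-\tfrac12j''(u)w^2\big|\le C_R\|w\|^{2+\theta}.\tag{5.11}$$
*Here $\theta\in(0,1]$ and $C_0$ depend only on the bounds of the data, and $C_R$ also depends on $R$. The same estimates hold for $j^\nu$, uniformly in $\nu$, and $\|g^\nu(u)\|_{H^1}\le C_0$ holds on all of $U_{ad}$.*

*Proof* For $j^\nu$ the estimates follow from Propositions 5.2 and 5.3, density and Taylor's formula.

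The self-adjoint operators with $\|Kv\|_{H^1}\le C_R\|v\|$ form a compact set in the operator norm. Indeed, if $P$ is the projection onto the first $k$ cosine modes, then $\|K-PKP\|\le2\|(1-P)K\|\le C/k$. By the Arzelà–Ascoli theorem, a subsequence of $(g^\nu,K^\nu)$ converges uniformly on each $U_R$. By Corollary 4.2 its limit satisfies (5.9)–(5.11).

Expansion (5.11) determines $(g(u),w)$ and $(K(u)w,w)$ for $w$ in the convex cone generated by $U_\infty-u$. This cone spans a dense subspace because $u_a<u_b$. By polarization, $g(u)$ and $K(u)$ are determined by $j$. Hence the whole sequence converges, and the limit is the same for every regularizing sequence. □

## 6 Convergence of the SQP method

In this section the data are general. Put $R_0:=C_0/\gamma$. The pointwise projection $\operatorname{Proj}$ onto $[u_a,u_b]$ does not increase the $H^1$-seminorm. Every stationary point satisfies $\bar u=\operatorname{Proj}(-g(\bar u)/\gamma)$ and therefore lies in $U_{R_0}$.

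### 6.1 No-gap second order conditions

**Lemma 6.1** *Let $\bar u$ be stationary and satisfy (SSC). There are $\eta,\Delta_0>0$ such that*
$$(\bar d,w)+\tfrac12j''(\bar u)w^2\ge\eta\|w\|^2\qquad\text{if }\bar u+w\in U_{ad},\ \|w\|\le2\Delta_0 .\tag{6.1}$$

*Proof* Otherwise there are feasible $w_k\to0$ violating (6.1) with $\eta=1/k$. We may assume $v_k=w_k/\|w_k\|\rightharpoonup v$. Since $0\le(\bar d,v_k)\le C\|w_k\|$, we have $(\bar d,v)=0$. The sign conditions pass to the weak limit, so $v\in C(\bar u)$.

Compactness of $K(\bar u)$ gives $\gamma+(K(\bar u)v,v)=\lim j''(\bar u)v_k^2\le0$. Thus $v\ne0$ and, as $\|v\|\le1$, also $j''(\bar u)v^2\le0$. This contradicts (SSC). □

Expansion (5.11) is available only on the sets $U_R$. The next theorem nevertheless covers all competitors in $U_{ad}$ and all critical directions.

**Theorem 6.2** *Let Assumptions 2.1–2.3 hold.*

1. *(OCP) has a global solution. Every $L^2$-local minimizer $\bar u$ lies in $U_{R_0}$, is stationary, and satisfies $j''(\bar u)v^2\ge0$ on $C(\bar u)$.*
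2. *A stationary point $\bar u$ satisfies (SSC) if and only if there are $\eta_1,r>0$ with*
$$j(u)\ge j(\bar u)+\eta_1\|u-\bar u\|^2\qquad\text{for all }u\in U_{ad},\ \|u-\bar u\|\le r.\tag{6.2}$$

*Proof* *Step 1: existence and stationarity.* By Corollary 4.2, every weak accumulation point of global minimizers of $j^\nu$ solves (OCP).

Let $\bar u$ minimize $j$ on $D_r:=\{u\in U_{ad}:\|u-\bar u\|\le r\}$, and let $u^\nu$ minimize $j^\nu+\frac12\|\cdot-\bar u\|^2$ on $D_r$. Comparison with $\bar u$ and Corollary 4.2 show that $u^\nu\to\bar u$. For large $\nu$ the ball constraint is inactive, so
$$(\gamma u^\nu+g^\nu(u^\nu)+u^\nu-\bar u,\,u-u^\nu)\ge0\qquad\text{for all }u\in U_{ad}.$$
A subsequence of $g^\nu(u^\nu)$ converges weakly in $H^1$ to some $g_*$. Hence $\bar u=\operatorname{Proj}(-g_*/\gamma)\in U_{R_0}$. Now (5.11) gives (FON) for $u\in U_\infty$, and by density for all $u\in U_{ad}$.

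*Step 2: necessity.* Suppose that (6.2) holds with some $\eta_1\ge0$. We show that $j''(\bar u)v^2\ge2\eta_1\|v\|^2$ on $C(\bar u)$. By the usual truncation it suffices to consider $v\in C(\bar u)$ with $\bar u+\epsilon v\in U_{ad}$ for small $\epsilon>0$.

Let $J_\epsilon=(1-\epsilon^2\partial_t^2)^{-1}$ with Neumann conditions on $I$. This operator is self-adjoint and preserves $U_{ad}$. Cosine expansion shows that $\|(J_\epsilon v)'\|\le\|v\|/\epsilon$. For $w\in H^1$ it also shows that $\|(J_\epsilon w)'\|\le\|w'\|$, $(J_\epsilon w)'\to w'$ and $\|J_\epsilon w-w\|=o(\epsilon)$. Hence
$$u_\epsilon:=J_\epsilon(\bar u+\epsilon v)\in U_{R_0+\|v\|},\qquad(u_\epsilon-\bar u)/\epsilon\to v .$$
Componentwise, $\bar u'=0$ a.e. on $\{\bar d\ne0\}$ and $\bar d'=0$ a.e. on $\{\bar d=0\}$. Thus $(\bar d',\bar u')=0$. Since also $(\bar d,v)=0$, we get
$$(\bar d,u_\epsilon-\bar u)=\epsilon(J_\epsilon\bar d-\bar d,v)-\epsilon^2(\bar d',(J_\epsilon\bar u)')=o(\epsilon^2).$$
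By (5.11), $j(u_\epsilon)-j(\bar u)=\frac12\epsilon^2j''(\bar u)v^2+o(\epsilon^2)$, and the claim follows.

*Step 3: sufficiency.* Assume (SSC). Put $\eta_1=\min\{\eta/2,\gamma/4\}$ and choose $r\le2\Delta_0$ with $C_{3R_0}r^\theta\le\eta/2$. By (5.11) and (6.1), inequality (6.2) holds on $D_r\cap U_{3R_0}$.

The functional $j^\nu-\eta_1\|\cdot-\bar u\|^2$ is weakly lower semicontinuous, so it has a minimizer $u^\nu$ on $D_r$. Since $\bar u$ is a Slater point for the ball constraint, there is a multiplier $\ell^\nu\ge0$ with
$$u^\nu=\operatorname{Proj}\Big(\frac{(\ell^\nu-2\eta_1)\bar u-g^\nu(u^\nu)}{\gamma+\ell^\nu-2\eta_1}\Big).$$
The denominator is at least $\max\{\gamma/2,|\ell^\nu-2\eta_1|\}$, so $u^\nu\in U_{3R_0}$. A subsequence converges strongly to some $u^*\in D_r\cap U_{3R_0}$. By Corollary 4.2, every $u\in D_r$ satisfies
$$j(u)-\eta_1\|u-\bar u\|^2\ge j(u^*)-\eta_1\|u^*-\bar u\|^2\ge j(\bar u).\qquad\square$$

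### 6.2 Superlinear convergence

**Theorem 6.3** *Let Assumptions 2.1–2.3 hold, let $\bar u$ be stationary and satisfy (SSC), and fix $R>R_0$ and $\Delta\in(0,\Delta_0]$. There are $r,C>0$ such that the following holds for every $u_0\in U_R$ with $\|u_0-\bar u\|\le r$.*

1. *The SQP method is well defined. For any choice of solutions of (QP), the iterates stay in $U_R$, the ball constraint is never active, $u_k\to\bar u$, and*
$$\|u_{k+1}-\bar u\|\le C\|u_k-\bar u\|^{1+\theta}.$$
2. *For all $\nu\ge\nu_0$, with $\nu_0$ independent of $u_0$, the iterates of the method applied to $j^\nu$ stay in $U_R$ and within distance $r$ of $\bar u$. They satisfy*
$$\|u_{k+1}-\bar u\|\le C\big(\|u_k-\bar u\|^{1+\theta}+\epsilon_\nu\big),\qquad\epsilon_\nu:=\|g^\nu(\bar u)-g(\bar u)\|\to0 .$$

*Proof* Let $u_k\in U_R$ and $e:=\|u_k-\bar u\|\le r\le\Delta/3$. Then $\bar u$ is feasible for (QP), and $w:=u_{k+1}-\bar u$ satisfies $\|w\|\le2\Delta_0$. Compare the objective values of $u_{k+1}$ and $\bar u$ in (QP). By (5.10) and (6.1),
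$$
\begin{aligned}
0&\ge\big(\gamma\bar u+g(u_k)+K(u_k)(\bar u-u_k),\,w\big)+\tfrac12j''(u_k)w^2\\
&\ge(\eta-C_Re^\theta)\|w\|^2-C_Re^{1+\theta}\|w\| .
\end{aligned}
$$
For small $r$ this gives $\|w\|\le(2C_R/\eta)e^{1+\theta}\le e/2$. In particular $\|u_{k+1}-u_k\|\le2r<\Delta$, so the ball constraint is inactive. The first order condition for (QP) therefore reads
$$u_{k+1}=\operatorname{Proj}\Big(-\frac1\gamma\big(g(u_k)+K(u_k)(u_{k+1}-u_k)\big)\Big).$$
By (5.9), $\|u_{k+1}'\|\le R_0+2rC_R/\gamma\le R$ for small $r$. Induction proves part 1.

For $j^\nu$ the same computation contains the additional terms $-\epsilon_\nu\|w\|$ and $-\frac12\|K^\nu(\bar u)-K(\bar u)\|\,\|w\|^2$. By Theorem 5.4, for small $r$ and large $\nu$ we obtain $\|w\|\le(2/\eta)(C_Re^{1+\theta}+\epsilon_\nu)\le r$. The rest of the induction is unchanged. □

## 7 Regularity of the adjoint state

*Proof of Lemma 4.5* Put $c:=n\,\partial_ty/y$ and $\omega(t):=t^{-1}+M$. By (4.11),
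$$(\mathcal L^*+c)\,q=c\Big(\psi+\alpha\frac{1-n}ny\Big)-\partial_t\psi,\qquad q(T)=\psi(T)-\alpha y(T).\tag{7.1}$$
For regular data $c$ is bounded, so $\mathcal L^*+c$ obeys the comparison principle backward in time. We have no uniform upper bound for $c$, but (4.5) gives $c\ge-\omega$. Hence $|c|\le c+2\omega$.

*Step 1: barriers.* Since $y^s$ is a concave function of $y^m$,
$$\xi A(y^s)\ge sy^{s-1}A(y^m)=sy^{s-1}(f-\partial_ty)\ge-sy^{s-1}\partial_ty .$$
Consequently $(\mathcal L^*+c)y^s\ge(1-2s/n)\,c\,y^s$. Thus each of the functions $w=1$ and $w=y^s$ satisfies the Neumann condition and $(\mathcal L^*+c)w\ge\vartheta cw$, with a constant $\vartheta\in[\frac12,1]$.

Let
$$G(t):=\frac{3T}t\,e^{(M+1)(T-t)}-1 .$$
Then $2\le G\le C/t$ on $(0,T]$, and $-G'-\omega G=G+1+\omega$. It follows that
$$-G'+\vartheta cG\ge-G'-\omega G+\vartheta(c+\omega)G\ge1+2\omega+c\ge1+|c| .$$
Therefore
$$(\mathcal L^*+c)(Gw)\ge(1+|c|)\,w\qquad\text{for }w\in\{1,y^s\}.\tag{7.2}$$

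*Step 2: proof of (4.12).* Let $k=C(\alpha+\|\psi\|_\infty+\|\partial_t\psi\|_\infty)$. The right hand side of (7.1) is bounded in modulus by $k(1+|c|)$, and $|q(T)|\le k$. By (7.2) and comparison, $|q|\le kG$.

*Step 3: proof of (4.13).* For $\tau>0$ put $y_d^\tau(t):=P_\tau y_d(t)$, which satisfies the Neumann condition. By (4.1),
$$|y_d-y_d^\tau|+|\partial_t(y_d-y_d^\tau)|\le C\tau^{1/2},\qquad|Ay_d^\tau|\le C\tau^{-1/2}.$$
Equation (7.1) gives
$$(\mathcal L^*+c)(q-y_d^\tau)=c\Big(y_d-y_d^\tau+\frac{1-n}ny\Big)-\partial_t(y_d-y_d^\tau)-\xi Ay_d^\tau .$$
Since $y+\xi\le Cy^s$, the right hand side is bounded in modulus by $C(1+|c|)(\tau^{1/2}+\tau^{-1/2}y^s)$. The terminal value is bounded by $C(\tau^{1/2}+y^s)$. For $\tau\le\|y\|_\infty^s$, comparison and (7.2) therefore yield
$$|q-y_d|\le CG(t)\big(\tau^{1/2}+\tau^{-1/2}y^s\big).$$
At a given point $(t,x)$ choose $\tau=y(t,x)^s$. □

## 8 Examples

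### 8.1 Failure of the Lagrange–Newton form

In the method of Hoppe and Neitzel (2021) the state is an independent variable. Its iterates satisfy the linearized state equation, which for $\Phi(y)=|y|^ny$ reads
$$\partial_ty^{(k+1)}+A\Big(\Phi(y^{(k)})+\Phi'(y^{(k)})(y^{(k+1)}-y^{(k)})\Big)=Bu_{k+1},\qquad y^{(k+1)}(0)=y_0.\tag{8.1}$$

**Proposition 8.1** *Let $\bar y$ be the state of a local minimizer. Suppose that $y_0=0$ on an open ball $O\subset\Omega$ containing a boundary point $x_*$ of $\{\bar y(T)>0\}$. Let $\epsilon>0$ and $y^{(0)}=(\bar y-\epsilon)_+$. Then no sequence satisfying (8.1) converges to $\bar y$, even in the sense of distributions, whatever the controls $u_k$ are.*

*Proof* By Assumption 2.3, $O\cap S=\emptyset$. Extended by zero to $t<0$, the function $\bar y$ is a local weak solution in $(-1,T]\times O$. By (H) it is continuous on $[0,T]\times O$.

By Theorem 6.2, (4.5) and Corollary 4.2, the function $t^{1/n}e^{Mt/n}\bar y(t,x)$ is nondecreasing in $t$. Since $\bar y(T,x_*)=0$, we get $\bar y(\cdot,x_*)=0$. Hence there is a ball $O'\subset O$ around $x_*$ such that $y^{(0)}=0$ on $I\times O'$.

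If $y^{(k)}=0$ on $I\times O'$, then (8.1) reduces there to $\partial_ty^{(k+1)}=0$ with zero initial value. Thus all iterates vanish on $I\times O'$. The state $\bar y$ does not, because $O'$ meets $\{\bar y(T)>0\}$. □

### 8.2 The Boussinesq equation with a spatially uniform target

For the groundwater exponent $m=2$, condition (SSC) can be verified a priori for a class of targets.

**Proposition 8.2** *Let Assumptions 2.1–2.3 hold with $m=2$, and let $y_d$ depend on $t$ only. Then $j-\frac\gamma2\|\cdot\|^2$ is convex on $U_{ad}$. Problem (OCP) has exactly one local minimizer, it satisfies (SSC), and Theorem 6.3 applies to it.*

*Proof* Choose a regularizing sequence whose targets depend on $t$ only. For $n=1$, equation (7.1) becomes $(\mathcal L^*+c)(q-y_d)=0$ with terminal value $-y(T)<0$. Hence $q\le y_d$, and (4.11) gives $yH=y_d-q\ge0$. So $K^\nu\ge0$ and $j^\nu-\frac\gamma2\|\cdot\|^2$ is convex. Both properties pass to the limit by Theorem 5.4 and Corollary 4.2. □

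Some restriction on the target is needed here, since a tracking functional is convex for all targets only if the control-to-state map is affine (Pighin 2020). A different hidden convexity of the quadratic porous medium equation, concerning its initial value problem, is discussed by Brenier (2020).
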